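# Stable Coalitions and Stable Laws: Which Bayesian Hierarchies Can Pool?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated clients who have seen one another's gradient summaries can keep a common estimate or leave in groups. Under a Gaussian hierarchy, the noisy clients can be pooled so that almost surely no group wants to leave. We ask which other distributions allow this. The singleton-or-pool partition remains stable when client heterogeneity and sampling noise come from one Lévy process, even with infinite variance, provided coalitions use a nonlinear posterior mean. For regular, radial, unimodal laws in dimension at least two, we prove an exact converse: some aggregation rule keeps every pool stable if and only if each noise law is a convolution power of the heterogeneity law, with exponent at least one. For sample-mean gradients, three sample sizes then force both laws to be $\alpha$-stable. Under Gaussian noise the converse needs no symmetry: if pairs use their midpoint, stability forces Gaussian clients whose covariance favors pooling in every direction. Both converses use only departures by one or two clients, and both fail in dimension one.

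## 1 Introduction

A federation holds together only while no group of its clients would rather train separately. Suppose each client holds a noisy estimate of its own mean gradient, and each coalition must use one common estimate. After the summaries are disclosed, any group can compare its current estimate with the one it would form alone. We ask for which distributions of clients and noise a pool can withstand all such comparisons.

FedBHG (Anonymous, 2026) introduced this stability notion and established it for Gaussian hierarchies. Precise clients stay alone, and the others share an inverse-variance average. The proof relies on linear posterior means and a linear aggregate. That paper then varies the weights and covariances, but keeps the distributions Gaussian. Its diagnostics reject the spherical Gaussian model on real gradients, and gradient noise is often modeled as heavy-tailed (Şimşekli et al., 2019).

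The linear aggregate turns out to be unnecessary. Suppose heterogeneity and noise are values of one Lévy process at two times. Each client then shrinks by a fixed fraction toward the posterior mean of the population center. That mean is generally nonlinear in the summaries. A convex-hull argument replaces the Gaussian centroid identity, and the threshold of one half survives.

Our main results show that this structure is also necessary. For regular, radial, unimodal laws, no aggregation rule of any kind stabilizes all pools unless shrinkage is exactly linear. When clients average different numbers of examples, only $\alpha$-stable laws remain. When the noise is Gaussian and pairs use their midpoint, only Gaussian clients remain, even if we start from an arbitrary skewed or multimodal client density.

The obstruction involves three members of a large pool. A client whose posterior mean equals its own summary accepts no other action, so it fixes the pool's action. Two clients on opposite sides of that action can leave together unless their posterior means are also exactly opposite. Other clients can skew the posterior of the population center. Under nonlinear shrinkage, this skew pushes both members of the pair to the same side.

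## 2 Bayesian participation without Gaussianity

**Summaries and posteriors.** Client $i$ has latent gradient $\theta_i$ and summary $Y_i$ in $\mathbb R^d$, with

$$\theta_i=\mu+\xi_i,\qquad Y_i=\theta_i+\eta_i. \tag{1}$$

The center $\mu$ has a flat prior. All $\xi_i$ and $\eta_i$ are independent, integrable and centered. The $\xi_i$ share a density $g$. The noise $\eta_i$ has a positive density $h_i$, called the client's *type*. Throughout, its characteristic function satisfies $|\varphi_{\eta_i}(u)|\le Ke^{-c|u|}$. The positive constants $K,c$ may change between lines.

Let $Z_i=\xi_i+\eta_i$ have density $f_i$, and put

$$r_i(z)=\mathbb E[\eta_i\mid Z_i=z],\qquad \tau_i(z)=z-r_i(z).$$

Fourier inversion extends $h_i$ to a bounded holomorphic function on a tube around $\mathbb R^d$. The same follows for $f_i(z)=\mathbb E\,h_i(z-\xi_i)$ and $(\tau_if_i)(z)=\mathbb E[\xi_ih_i(z-\xi_i)]$. These functions are therefore analytic with bounded derivatives. Each $f_i$ is positive and vanishes at infinity.

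Given the summaries of a group $J\ni i$, the posterior of $x=-\mu$ is $\nu_J(dx)\propto\prod_{j\in J}f_j(Y_j+x)\,dx$. Hence

$$p_J:=\mathbb E[\mu\mid Y_J]=-\int x\,d\nu_J,\qquad m_i(J):=\mathbb E[\theta_i\mid Y_J]=Y_i-\int r_i(Y_i+x)\,d\nu_J. \tag{2}$$

The statistic $p_J$ is the location estimator of Pitman (1939). Both quantities are continuous and translation equivariant in the summaries.

**Actions and consent.** Fix $Q\succ0$, and write $\langle a,b\rangle=a^\top Qb$ and $\|a\|^2=\langle a,a\rangle$. We reserve $|a|$ and $a\cdot b$ for the Euclidean norm and product. Action $a$ costs client $i$ the loss $\|a-\theta_i\|^2$. Suitable choices of $Q$ give FedBHG's posterior risk and its Newton-update loss. The expected gain from replacing $a$ by $b$ is

$$\|a-m_i\|^2-\|b-m_i\|^2=\langle b-a,\,2m_i-a-b\rangle, \tag{3}$$

which requires only first moments. An action is *acceptable* to $i$ if $\|a-m_i\|\le\|Y_i-m_i\|$.

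An *aggregation rule* assigns each finite group $C$ a measurable action $q_C(Y_C)$, with $q_{\{i\}}=Y_i$. Given a partition $\pi$ and a proposal $S$, member $i\in S$ compares $q_S$ with $q_{\pi(i)}$ conditionally on $Y_{S\cup\pi(i)}$. The proposal *blocks* if all its members' gains are nonnegative and one is positive. A partition with no block is *stable*. These are FedBHG's comparisons. Since the $f_i$ are positive, "almost surely" means for Lebesgue-almost every data set.

Fix $g$ and finitely many types, with an unlimited supply of clients of each type. We call the types **poolable** if one rule makes the grand coalition of every finite federation almost surely stable.

**Assumption R (radial hierarchy).** The density $g$ is a nonincreasing function of $|z|$. Each $h_i$ is radial, with $z\cdot\nabla h_i(z)<0$ for $z\ne0$ and $h_i(z)\ge ce^{-K|z|^2}$.

Spherical Gaussian, Student and stable laws with finite means satisfy this assumption in any combination. We impose it only where stated.

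## 3 Stable pools: from Gaussian to Lévy hierarchies

### 3.1 Matched noise

Call a type *matched*, with score $B\in(0,1)$, if $r(z)=Bz$. The following criterion is classical (Kagan et al., 1973; Akyol et al., 2012).

**Lemma 3.1 (Linear shrinkage).** *A type is matched with score $B$ if and only if*

$$(1-B)\,\varphi_\xi\nabla\varphi_\eta=B\,\varphi_\eta\nabla\varphi_\xi. \tag{4}$$

*In that case $m_i(J)=(1-B_i)Y_i+B_ip_J$, whatever the other types are. If $\xi\sim L_s$ and $\eta\sim L_v$ for one Lévy process $L$, then the type is matched with $B=v/(s+v)$.*

*Proof.* The identity $r(Z)=BZ$ is equivalent to $\mathbb E[((1-B)\eta-B\xi)e^{\mathrm iu\cdot Z}]=0$ for all $u$. By independence, this is (4). Equation (2) gives the posterior mean. For the last claim, substitute $\varphi_{L_t}=e^{-t\psi}$. □

On any ball around zero where neither characteristic function vanishes, (4) says $\varphi_\eta=\varphi_\xi^{B/(1-B)}$. In this sense the noise is a convolution power of the heterogeneity.

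### 3.2 Singleton-or-pool sharing with posterior means

**Theorem 3.2 (Stable construction for matched types).** *Suppose all clients are matched. Pool $U=\{i:B_i\ge1/2\}$ and leave the others alone.*

*(a) Under Assumption R, this partition is almost surely stable for the rule $q_C=p_C$.*

*(b) Without Assumption R, suppose no score equals $1/2$. The conclusion holds if, for groups $C\subseteq U$, we replace $p_C$ by its $\|\cdot\|$-nearest point in the convex hull of $Y_C$.*

*Proof.* Let $i\notin U$ belong to a proposal $S$ with $|S|\ge2$. By Lemma 3.1, its gain is $(2B_i-1)\|p_S-Y_i\|^2$. The equality $p_S=Y_i$ holds exactly when

$$\int x f_i(x)\prod_{j\in S\setminus\{i\}}f_j(x+Y_j-Y_i)\,dx=0.$$

The left side is analytic in the summaries. If it vanished identically, then $\mathbb E[Z_ie^{\mathrm iu\cdot(Z_i-Z_j)}]=0$ for all $u$ and $j\in S\setminus\{i\}$. This would make $\varphi_{Z_i}$ constant near zero, which is impossible. Thus $i$ almost surely rejects $S$, and any block lies inside $U$.

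Let $S\subseteq U$ and $\Delta=q_S-q_U$. We have $\langle\Delta,p_U-q_U\rangle\le0$. In (a) this is trivial, and in (b) it is the projection inequality, since $q_S$ lies in the hull of $Y_U$. Member $i$'s gain therefore satisfies

$$2\langle\Delta,m_i(U)-q_U\rangle-\|\Delta\|^2\le2(1-B_i)\langle\Delta,Y_i-q_S\rangle-(2B_i-1)\|\Delta\|^2. \tag{5}$$

If $S$ blocks, then $\Delta\ne0$, every $\langle\Delta,Y_i-q_S\rangle$ is nonnegative, and one is positive. In (a) this is impossible because $p_S$ lies in the relative interior of the hull of $Y_S$ (Lemma A.1). In (b) all these products are positive, which contradicts membership of $q_S$ in the hull. □

Brownian motion recovers FedBHG's Theorem 3.2. Part (b) also covers skewed and anisotropic laws, including every centered Lévy process with a nondegenerate Brownian component.

### 3.3 Why a nonlinear rule?

In the Gaussian model, participation selects one set of linear weights. Under stable tails it excludes all of them.

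**Proposition 3.3 (No fixed weights).** *Let heterogeneity and noise be spherical $\alpha$-stable with $1<\alpha<2$, and let $|C|\ge3$. Every fixed positive weighted average is unacceptable to some member with positive probability.*

*Proof.* Each $f_j$ is comparable to $(1+|z|)^{-d-\alpha}$ (Blumenthal & Getoor, 1960). Put client 3 at $y$, with $|y|\ge1$, and all others at zero. The normalizer of $\nu_C$ is at least $c|y|^{-d-\alpha}$. For every $x$ we have $f_1(x)f_3(x+y)\le K|y|^{-d-\alpha}$, and $\int|x|f_2<\infty$. Thus $p_C$ stays bounded as $|y|\to\infty$, and so does client 1's acceptable set. The weighted average diverges. Strict rejection persists on an open set of data. □

## 4 Which hierarchies can pool?

Theorem 3.2 uses particular rules. We now show that changing the rule does not enlarge the class of hierarchies.

### 4.1 Radial hierarchies and arbitrary rules

**Theorem 4.1 (Stability characterizes matched noise).** *Let $d\ge2$ and impose Assumption R. The following are equivalent.*

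1. *The types are poolable under some aggregation rule.*
2. *The types are poolable under the rule $q_C=p_C$.*
3. *Every type is matched, with score at least $1/2$.*

*Proof idea.* Only (1)⇒(3) remains. Write $r(z)=R(|z|^2)z$, and take a nearby pair with its action translated to zero. Stability forces the pair to lie at $te_1$ and $-t'e_1$ with $t,t'>0$, in suitable coordinates. Add $n$ clients at zero, an equilateral triangle of clients, and symmetric copies of the pair. Symmetry fixes the pool's action at zero, while the triangle skews the posterior. The pair's posterior means acquire transverse components proportional to $n^{-3}t^2R''(t^2)$ and $n^{-3}t'^2R''(t'^2)$. Unless $R''\equiv0$, these have the same sign, and a small perturbation makes the pair block. Appendix D gives the proof. □

For example, no rule can pool Student clients with Gaussian noise, however large the noise is. The usual form of heterogeneous precision narrows the class further.

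**Corollary 4.2 (Sample means force stable laws).** *Let $d\ge2$, and let $g$ and a per-example noise $\varepsilon$ satisfy the standing conditions and Assumption R. A client of size $k$ has as its noise the mean of $k$ independent copies of $\varepsilon$. If sizes $n,2n,3n$ are poolable for some $n$, then*

$$\varphi_\xi(u)=e^{-s|u|^\alpha},\qquad\varphi_\varepsilon(u)=e^{-v|u|^\alpha}$$

*for some $s,v>0$ and $\alpha\in(1,2]$. For these laws, the poolable sizes are exactly $k\le(v/s)^{1/(\alpha-1)}$.*

### 4.2 Gaussian noise and arbitrary clients

A central-limit argument can justify Gaussian noise, but it says nothing about the distribution of clients. The next theorem makes no assumption on the shape of $g$.

**Theorem 4.3 (Stability forces Gaussian clients).** *Let $d\ge2$ and $\eta\sim\mathcal N(0,N)$ with $N\succ0$. This type is poolable under a rule that gives every pair its midpoint if and only if $\xi\sim\mathcal N(0,\Sigma)$ for some $\Sigma$ satisfying*

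$$\langle z,\Sigma(\Sigma+N)^{-1}z\rangle\le\tfrac12\|z\|^2\quad\text{for all }z. \tag{6}$$

Every anonymous rule that commutes with translations and with $y\mapsto-y$ gives pairs their midpoint. For $Q=I$, condition (6) is the pooling condition in FedBHG's Theorem 3.4. For pools of one type under such rules, that theorem's Gaussian prior and direction condition are thus both necessary.

*Proof idea.* Under Gaussian noise, $\tau$ is the gradient of a strictly convex function. Pair deviations first force this function to be even. They then force its odd response to posterior skewness to be constant on its level sets. These sets are connected and symmetric, so the response vanishes. Summing the response over the clients who caused the skewness gives a squared norm of that skewness, which must therefore be zero. Appendix E gives the proof. □

### 4.3 The boundary: one dimension

On the line a pair has no transverse direction in which to leave, and both converses fail.

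**Proposition 4.4 (Nonlinear shrinkage can pool on the line).** *Let $d=1$, $\eta\sim\mathcal N(0,v)$ and $g=e^{-V}$, where $V$ is even and $V''\ge1/v$. This type is poolable under a rule that gives pairs their midpoint.*

*Proof.* A density $e^{-F}$ with $F''\ge c$ has variance at most $1/c$ (Brascamp & Lieb, 1976). Hence $\tau'(z)=\operatorname{Var}(\xi\mid Z=z)/v\in(0,1/2]$. Let $q_C$ be the unique fixed point of $y\mapsto y-\int r(y+x)\,d\nu_C$, whose slope lies in the same interval. Then

$$m_i(C)-q_C=a_i(Y_i-q_C)$$

for some data-dependent $a_i\in(0,1/2]$. Since $r=-vf'/f$, integrating the derivative of the posterior density gives $\sum_{i\in C}(Y_i-m_i(C))=0$. Thus $q_C$ is an average of $Y_C$ with positive weights proportional to $1-a_i$. The argument following (5) applies with $B_i=1-a_i$. For a pair, symmetry makes $q_C$ the midpoint. □

## 5 Related work

FedBHG (Anonymous, 2026) is the closest work. The comparison rule, the singleton-or-pool partition and the Gaussian stability theorems are theirs. Their Theorem 3.3 fixes the Gaussian law and characterizes linear weights, whereas we let the rule vary and characterize the law. Donahue & Kleinberg (2021) obtained the corresponding threshold in a game of expected errors. Those errors depend only on variances, so their game cannot distinguish the distributions considered here.

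Linear conditional expectation has a long characterization literature (Fix, 1949; Kagan et al., 1973; Akyol et al., 2012). Lemma 3.1 belongs to it, as does the idea that linearity at several noise levels leads to stable laws. That literature takes linearity as its hypothesis, while Theorem 4.1 derives it from incentive inequalities. Barnes et al. (2023) show that symmetric one-observation posteriors under Gaussian noise force a Gaussian prior. Theorem 4.3 also works through vanishing skewness, but for the posterior of the population center, and derives it from stability. Our condition on opposite pairs resembles the symmetry condition for voting equilibrium of Plott (1967).

## 6 Discussion and conclusion

Stable Bayesian pooling requires neither Gaussian tails nor finite variance. Among regular radial hierarchies in dimension at least two, it requires exactly that the noise be a sufficiently large convolution power of the heterogeneity. Under Gaussian noise and midpoint pairs, it determines the Gaussian form of the client distribution without any symmetry assumption.

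The results assume known laws and concern the exact almost-sure stability of a pool. The blocking gains we construct are small, so approximate stability may hold much more widely. We do not exclude other stable partitions chosen after seeing the data. A converse for hierarchies that have neither radial symmetry nor Gaussian noise remains open.

## A Consequences of Radial Monotonicity

**Lemma A.1.** *Under Assumption R:*

*(a) Each $f_i$ is strictly decreasing in $|z|$, and $D^2f_i(0)\prec0$.*

*(b) The point $p_C$ lies in the relative interior of the convex hull of $Y_C$.*

*(c) For $z\ne0$, the vector $\tau_i(z)$ is a positive multiple of $z$.*

*(d) In a federation of two clients of one type with $Y_1\ne Y_2$, neither accepts the other's summary.*

*Proof.* A radial nonincreasing density is a mixture of indicators of centered balls. The overlap of two balls is nonincreasing in the distance between their centers. Convolutions of such densities are therefore radial and nonincreasing, and strictly decreasing when analytic. The divergence theorem gives $\int_{|x|<s}\nabla^2h_i<0$ for every $s>0$, where $\nabla^2$ is the Laplacian. Mixing over $s$ gives $\nabla^2f_i(0)<0$. The Hessian at zero is scalar, which proves (a).

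The other claims use reflection. Consider a density proportional to $\prod_jk_j(x-y_j)$, with radial nonincreasing factors and a finite mean. Suppose $u\cdot(y_j-p)\ge0$ for all $j$, with strict inequality for a strictly decreasing factor. When $u\cdot(x-p)>0$, the density at $x$ is at least its value at the mirror image of $x$, and is larger wherever it is positive. Hence $u\cdot(x-p)$ has positive mean.

If (b) failed, separation would give such a $u$ for the posterior of $\mu$, with $p=p_C$. This contradicts the definition of $p_C$. For (c), rotation invariance makes $\tau_i(z)$ parallel to $z$. Apply reflection to $g(x)h_i(z-x)$ with $p=0$ and $u=z$.

For (d), put $z=Y_1-Y_2$. The posterior mean of $\mu$ is the midpoint, and the posterior density of $\xi_1$ is proportional to $g(x)(h*f)(z-x)$. As in (c), we get $m_1=(Y_1+Y_2)/2+\lambda z$ with $\lambda>0$. This point is strictly closer to $Y_1$ than to $Y_2$. □

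## B What Single Clients and Pairs Require

Fix one poolable type, drop its index, and write $\ell=\log f$. All comparisons in this appendix condition on the whole federation. For a data set with posterior $\nu$, a client at $y$ has posterior mean

$$m(y)=y-\int r(y+x)\,d\nu.$$

### B.1 Removing the aggregation rule

Call $(w_+,w_-)$ *safe* if the following holds for every $\delta\in\mathbb R^d$ and every data set of size at least three with two clients at $w_\pm+\delta$. There is an action acceptable to all clients that at least one of these two weakly prefers to $\delta$.

**Lemma B.1.** *Every data set admits an action acceptable to all clients. For almost every $(y_1,y_2)$, the pair $(y_1-q,y_2-q)$ is safe, where $q=q_{\{1,2\}}(y_1,y_2)$. If the rule gives pairs their midpoint, every $(w,-w)$ is safe.*

*Proof.* Posterior means are continuous, and acceptable sets are locally bounded. Hence the data admitting a commonly acceptable action form a closed set. Likewise, the set of $(y,q)$ admitting such an action that client 1 or 2 weakly prefers to $q$ is closed.

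Stability against $\{i\}$ and $\{1,2\}$ gives these properties for almost every data set, using the grand coalition's action. The first claim follows by closedness. By Fubini's theorem, almost every $(y_1,y_2)$ has the second property for every federation size and almost all remaining summaries. Closedness extends it to all remaining summaries, and equivariance of (2) extends it to all $\delta$. For the midpoint rule, closedness also removes the exceptional pairs. □

### B.2 Concentrated posteriors

For the rest of Appendices B and C, assume

$$f\text{ has the unique maximizer }0,\qquad r(0)=0. \tag{7}$$

An *anchored sequence* of data sets has $n$ clients at zero and a fixed number of further clients at bounded positions. Write $\nu_n$ and $m_n$ for its posteriors and posterior means.

We will integrate $r(x+y)$, $Dr(x)$ and $r(x)\nabla\ell(x+y)^\top$, where $y$ is a data point. By Section 2, $\nabla f$ and $f^2Dr$ are bounded, and $|rf|\le K(1+|x|)$. Each integrand times the unnormalized posterior density is therefore at most $K(1+|x|)f(x)^{n-2}$. By (7) and the finite first moment, the complement of any ball around zero contributes an exponentially small amount to the posterior integral. In particular, $m_n(y)\to\tau(y)$ at every fixed data point.

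**Lemma B.2 (Limiting constraints).** *For all $z$,*

$$\langle r(z),z\rangle\ge\tfrac12\|z\|^2, \tag{8}$$

*so $Dr(0)$ is invertible. If $(w_+,w_-)$ is safe, then zero lies on the segment $[\tau(w_+),\tau(w_-)]$.*

*Proof.* Along an anchored sequence $m_n(0)\to0$, so all commonly acceptable actions tend to zero. With one further client at $z$, acceptability gives $\|\tau(z)\|\le\|r(z)\|$ in the limit. This is (8).

Next use two further clients at $w_\pm+\delta$. In the limit, safety gives $2\langle\delta,\tau(w_\pm+\delta)\rangle\le\|\delta\|^2$ for at least one sign. Taking $\delta=\epsilon u$ and $\epsilon\downarrow0$ yields $\min_\pm\langle u,\tau(w_\pm)\rangle\le0$ for every $u$. Separation proves the claim. □

The same constraint holds exactly for large finite $n$ whenever a client fixes the action.

**Lemma B.3 (Opposite posterior means).** *Let an anchored sequence contain a safe pair $(w_+,w_-)$ among its further clients, and suppose $m_n(0)=0$. Then $0\in[m_n(w_+),m_n(w_-)]$ for all large $n$.*

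*Proof.* Move one client from zero to $z$, and move the pair to $w_\pm+\delta$. Let $F(z,\delta)=\int r(z+x)\,d\nu$ under the resulting posterior. This is a smooth function with $F(0,0)=0$. At that point,

$$\partial_zF=\int\big(Dr+r\nabla\ell^\top\big)\,d\nu_n\to Dr(0),\qquad \partial_\delta F=\sum_\pm\int r(x)\nabla\ell(x+w_\pm)^\top d\nu_n\to0.$$

Fix a large $n$. The implicit function theorem gives $z(\delta)$ with $z(0)=0$ and $F(z(\delta),\delta)=0$. Its derivative at zero has norm below one, so $\delta\mapsto\delta-z(\delta)$ is locally invertible.

If the claim fails, choose $u$ with $\langle u,m_n(w_\pm)\rangle>0$ for both signs. For small $\epsilon>0$, solve $\delta-z(\delta)=\epsilon u$. The client at $z(\delta)$ has posterior mean equal to its summary, so it accepts only $z(\delta)$. By (3), moving from that action to $\delta$ gives the pair the gains

$$\epsilon\big(2\langle u,m_n(w_\pm)\rangle+o(1)\big)>0.$$

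This contradicts safety. □

## C The Response to Posterior Skewness

Assume in addition that $f$ is even, $r$ is odd and $D^2\ell(0)\prec0$. Let $X\sim\mathcal N(0,\Gamma)$, where $\Gamma=(-D^2\ell(0))^{-1}$.

Call a finite multiset $P$ *balanced* if $\sum_{y\in P}\nabla\ell(y)=0$. For such a multiset define

$$\kappa(x)=\tfrac16\sum_{y\in P}D^3\ell(y)[x,x,x],\qquad v^*=\Gamma^{-1}\mathbb E[X\kappa(X)],\qquad \kappa^\circ(x)=\kappa(x)-v^*\cdot x.$$

Then $\mathbb E[X\kappa^\circ(X)]=0$. Define a constant-coefficient differential operator and a vector by

$$\mathcal D\phi(w)=\tfrac16\,\mathbb E\big[\kappa^\circ(X)\,D^3\phi(w)[X,X,X]\big],\qquad b=Dr(0)^{-1}\mathcal Dr(0).$$

**Lemma C.1 (Third-order response).** *Let $P$ be balanced and let $W=-W$ be a finite multiset. Consider $n$ clients at zero, clients at $P$ and $W$, and one client at $\Gamma v_n/n$. There is a bounded sequence $v_n$ with $m_n(0)=0$ for all large $n$. For every such sequence and every $w\in W$,*

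$$\frac{n^3}{2}\big(m_n(w)+m_n(-w)\big)\longrightarrow Dr(w)b-\mathcal Dr(w). \tag{9}$$

*Proof.* Put the last client at $\Gamma v/n$, with $v$ bounded. Write the unnormalized posterior density as $f(x)^ne^{A(x)+\Omega(x)}$, where $A$ is even and $\Omega$ is odd. The multiset $W$ contributes nothing to $\Omega$. Since $P$ is balanced and $\ell$ is even, Taylor expansion near zero gives

$$\Omega(x)=\kappa(x)-\frac{v\cdot x}{n}+O\Big(|x|^5+\frac{|x|^3}{n}+\frac{|x|}{n^3}\Big).$$

Let $F$ be an odd function formed linearly from the functions $r(\cdot+y)$ at data points $y\in W\cup\{0\}$. Suppose $F=F_j+O(|x|^{j+2})$, with $F_j$ homogeneous of degree $j$. Up to an exponentially small error, we may restrict to a centered ball on which $f(x)\le f(0)e^{-c|x|^2}$. On that ball, parity turns the posterior mean of $F$ into

$$\frac{\int Ff^ne^A\sinh\Omega}{\int f^ne^A\cosh\Omega}.$$

Rescaling $x$ by $n^{-1/2}$ and applying dominated convergence gives, uniformly for bounded $v$,

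$$n^{(j+3)/2}\int F\,d\nu_n\longrightarrow\mathbb E\big[F_j(X)(\kappa(X)-v\cdot X)\big]. \tag{10}$$

For $F=r$ and $j=1$, the limit is $Dr(0)\Gamma(v^*-v)$. The continuous maps

$$v\mapsto v+n^2\Gamma^{-1}Dr(0)^{-1}\int r\,d\nu_n$$

thus converge uniformly on bounded sets to the constant $v^*$. For large $n$, Brouwer's theorem gives a fixed point in the unit ball around $v^*$, and there $m_n(0)=0$. Every bounded sequence of such points converges to $v^*$.

Now take

$$F(x)=r(x+w)+r(x-w)-2Dr(w)Dr(0)^{-1}r(x).$$

This function is odd and has no linear term. Its cubic term is

$$\tfrac13D^3r(w)[x,x,x]-\tfrac13Dr(w)Dr(0)^{-1}D^3r(0)[x,x,x].$$

Since $\int r\,d\nu_n=0$, its posterior mean is $-m_n(w)-m_n(-w)$. Equation (10) with $j=3$ proves (9). □

## D Radial Hierarchies

### D.1 Proof of Theorem 4.1

Theorem 3.2(a) gives (3)⇒(2), and (2)⇒(1) is immediate. Assume (1) and fix one type. Radial symmetry and Lemma A.1(a) give the hypotheses of Appendices B and C, with $\Gamma=\gamma I$ for some $\gamma>0$. By symmetry and analyticity,

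$$r(z)=R(|z|^2)z,\qquad \ell(z)=\Lambda(|z|^2),$$

where $R$ and $\Lambda$ are analytic on $[0,\infty)$, including at zero. Equation (8) and Lemma A.1(c) give $1/2\le R<1$ on $(0,\infty)$. It suffices to prove $R''\equiv0$, because a bounded affine function on a half-line is constant.

**Step 1: The Gaussian case.** Suppose $\Lambda'''\equiv0$. The lower bound on $h$ gives $-K(1+|z|^2)\le\ell(z)\le K$, so $\Lambda$ is affine and $Z$ is Gaussian. Independent summands of a Gaussian vector are Gaussian (Cramér, 1936), so $R$ is constant. We may therefore fix $s>0$ with $\Lambda'''(s^2)\ne0$.

**Step 2: A nearby safe pair.** Suppose $R''\not\equiv0$. By analyticity, $R''$ has one strict sign on some interval $(0,\epsilon^2)$. Choose $y_1,y_2$ with $0<|y_1-y_2|<\epsilon$ outside the null set of Lemma B.1 and the null set on which the two-client federation is unstable. Let $q$ be their action, and put $w_+=y_1-q$ and $w_-=y_2-q$.

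Lemma A.1(d) gives $w_\pm\ne0$. Lemmas B.2 and A.1(c) show that these vectors point in opposite directions. In suitable orthonormal coordinates,

$$w_+=te_1,\qquad w_-=-t'e_1,\qquad 0<t,t'<\epsilon.$$

**Step 3: A triangle of clients.** In the first coordinate plane, let $\omega_0=(0,1)$ and $\omega_{1,2}=(\pm\sqrt3/2,-1/2)$. Take $P=\{s\omega_0,s\omega_1,s\omega_2\}$. We have

$$\sum_k\omega_k=0,\qquad\sum_k(\omega_k\cdot x)^3=\tfrac34H(x),\qquad H(x):=x_2^3-3x_1^2x_2.$$

Expanding $\sum_k\Lambda(s^2+2s\,\omega_k\cdot x+|x|^2)$ shows that $P$ is balanced and $\kappa=s^3\Lambda'''(s^2)H$. Gaussian moments give

$$\mathbb E[XH(X)]=0,\qquad\mathbb E[|X|^2XH(X)]=0,\qquad\mathbb E[X_1^2X_2H(X)]=-6\gamma^3.$$

Thus $\kappa^\circ=\kappa$. The cubic term of $r$ at zero is $R'(0)|x|^2x$, so $b=0$. The second coordinate of $r(te_1+x)$ has cubic term

$$R'(t^2)|x|^2x_2+2t^2R''(t^2)x_1^2x_2.$$

Consequently

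$$-e_2\cdot\mathcal Dr(te_1)=\beta t^2R''(t^2),\qquad\beta:=12\gamma^3s^3\Lambda'''(s^2)\ne0,$$

and the same identity holds for $t'$.

**Step 4: The contradiction.** Let $W$ consist of the two centered regular hexagons in the same plane with vertices at $te_1$ and $t'e_1$. Use the data of Lemma C.1 with $v_n=0$. They are invariant under rotation by $2\pi/3$ in the plane and under sign changes of the remaining coordinates. Hence $m_n(0)=0$.

The data are also invariant under $x_1\mapsto-x_1$. Opposite points on the first axis therefore have posterior means with equal second coordinates. Equation (9) gives

$$n^3e_2\cdot m_n(w_+)\to\beta t^2R''(t^2),\qquad n^3e_2\cdot m_n(w_-)\to\beta t'^2R''(t'^2).$$

The limits are nonzero and have the same sign. For large $n$, the segment between the two posterior means misses zero. This contradicts Lemma B.3. □

### D.2 Proof of Corollary 4.2

Sample means inherit the assumptions. The Fourier bound and the lower bound survive convolution and scaling. If $h$ and $\tilde h$ satisfy Assumption R and $t>0$, then

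$$\partial_1(h*\tilde h)(te_1)=\int\partial_1h(x)\,\tilde h(te_1-x)\,dx<0,$$

as one sees by pairing $x$ with its reflection in $x_1=0$.

Let $\phi$ and $\psi$ be the radial profiles of $\varphi_\xi$ and $\varphi_\varepsilon$. For $k\in\{n,2n,3n\}$, Theorem 4.1 and (4) give

$$\psi(t/k)^k=\phi(t)^{c_k},\qquad c_k\ge1,$$

up to the first zero of either side. The first zero of $\phi$ is thus $k$ times the first zero of $\psi$. This holds for several $k$, so neither function has a zero.

The function $\Psi=-\log\psi$ is continuous and positive on $(0,\infty)$. The numbers $\lambda>0$ for which $\Psi(\lambda\,\cdot)$ is proportional to $\Psi$ form a closed multiplicative group. It contains 2 and 3, so it is all of $(0,\infty)$. Therefore $\Psi(t)=vt^\alpha$, and $-\log\phi(t)=st^\alpha$. These are characteristic exponents of integrable laws only when $1<\alpha\le2$.

For these laws, a client of size $k$ has noise exponent $vk^{1-\alpha}|u|^\alpha$. Its score is at least $1/2$ exactly when $vk^{1-\alpha}\ge s$. Theorem 4.1 completes the proof. □

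## E Gaussian Noise: Proof of Theorem 4.3

Sufficiency is FedBHG's centroid argument. Use sample means and put $\Delta=q_S-q_U$, where $U$ is the whole federation. The gains in $S$ sum to

$$|S|\big(2\langle\Delta,\Sigma(\Sigma+N)^{-1}\Delta\rangle-\|\Delta\|^2\big)\le0,$$

so $S$ cannot block.

For necessity, change coordinates so that $N=I$. This changes $Q$ and preserves midpoints. Differentiating the Gaussian convolution gives

$$r=-\nabla\ell,\qquad\tau=\nabla\Phi,\qquad\Phi:=\ell+\tfrac12|z|^2,\qquad D^2\Phi(z)=\operatorname{Cov}(\xi\mid Z=z)\succ0.$$

**Step 1: A unique mode.** Choose maximizers $z_1,z_2$ of $f$ at the greatest possible distance. If $z_1+x$ and $z_2+x$ are also maximizers, then $|z_2-z_1\pm x|\le|z_2-z_1|$, which forces $x=0$. Thus $f(z_1+x)f(z_2+x)$ has its unique maximum at zero.

Put $n$ clients at each of $z_1,z_2$. The posterior concentrates at zero by the estimate in Section B.2. Since $r(z_j)=0$, the acceptable set of a client at $z_j$ shrinks to $\{z_j\}$. Lemma B.1 gives $z_1=z_2$.

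Translate $\xi$ so that this mode is zero. The translation is absorbed by $\mu$ and leaves every $m_i$ unchanged, and Appendices B and C do not use centering. Condition (7) now holds. By Lemma B.2, $D^2\ell(0)$ is invertible and hence negative definite.

Equation (8) says that $\ell+|z|^2/4$ is nonincreasing along the flow $\dot z=Qz$. Every trajectory tends to zero in backward time. Combining this with the lower bound for a Gaussian convolution gives

$$-K(1+|z|^2)\le\ell(z)\le\ell(0)-\tfrac14|z|^2. \tag{11}$$

**Step 2: Central symmetry.** The function $\Phi$ is strictly convex with its minimum at zero. Since $d\ge2$, each level set above the minimum is a smooth connected hypersurface bounding a compact convex body.

Every $(w,-w)$ is safe, so Lemma B.2 makes $\nabla\Phi(-w)$ parallel to $\nabla\Phi(w)$. Thus $w\mapsto\Phi(-w)$ is constant on each level set of $\Phi$. If $\Phi(-w)<\Phi(w)$ for some $w$, reflection through zero would map the body $\{\Phi\le\Phi(w)\}$ into its own interior. This is impossible because reflection preserves volume. Hence $\Phi$ and $f$ are even and $r$ is odd, so Appendix C applies.

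**Step 3: Balanced multisets have no skewness.** Fix a balanced $P$, and define the odd function

$$\chi=\mathcal D\ell-b\cdot\nabla\ell.$$

It depends on $P$ but not on $W$. For $w\ne0$, apply Lemma C.1 with $W=\{w,-w\}$. The limit in (9) is $\nabla\chi(w)$. By Lemma B.3, the vector $m_n(w)+m_n(-w)$ is parallel to $m_n(w)$, which tends to $\nabla\Phi(w)\ne0$.

Therefore $\nabla\chi$ is parallel to $\nabla\Phi$, and $\chi$ is constant on each level set of $\Phi$. These sets are symmetric and $\chi$ is odd, so $\chi\equiv0$. Summing over $P$ and using balance gives

$$0=\sum_{y\in P}\chi(y)=\mathbb E[\kappa^\circ(X)\kappa(X)]=\mathbb E[\kappa^\circ(X)^2].$$

Hence $\kappa^\circ$ vanishes, and so does its cubic part $\kappa$. We have shown that

$$\sum_{y\in P}\nabla\ell(y)=0\quad\Longrightarrow\quad\sum_{y\in P}D^3\ell(y)=0. \tag{12}$$

**Step 4: A linear differential equation.** Fix $y$. The map $\nabla\ell$ is invertible near zero, so for large $k$ there is $u_k\to0$ with $\nabla\ell(u_k)=-\nabla\ell(y)/k$. Moreover $ku_k\to\Gamma\nabla\ell(y)$. Apply (12) to $y$ and $k$ copies of $u_k$. Since $D^3\ell(0)=0$, letting $k\to\infty$ gives

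$$D^3\ell(y)=-D^4\ell(0)[\Gamma\nabla\ell(y)].$$

Thus each third partial derivative $\partial^3\ell$ equals $\lambda\cdot\nabla\ell$ for a constant vector $\lambda$.

**Step 5: Growth forces a Gaussian.** For $\rho\ge1$, let $\ell_\rho$ be the convolution of $\ell$ with $\mathcal N(0,\rho^2I)$. It satisfies the same equation. Differentiating the Gaussian kernel and using (11) gives $|\partial^3\ell_\rho(z)|\le K(\rho^2+|z|^2)/\rho^3$. For each fixed $a>0$, it follows that

$$\ell_\rho(a\rho\lambda)-\ell_\rho(0)=\int_0^{a\rho}\partial^3\ell_\rho(t\lambda)\,dt$$

stays bounded as $\rho\to\infty$. By (11), the same difference is at most $K\rho^2-a^2\rho^2|\lambda|^2/4$, with $K$ independent of $a$. Choosing $a$ large forces $\lambda=0$.

All third derivatives of $\ell$ vanish, so $Z$ is Gaussian. Dividing characteristic functions shows that $\xi$ is Gaussian. In the original coordinates $\tau(z)=\Sigma(\Sigma+N)^{-1}z$, and (8) becomes (6). □
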